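# Asymptotically Stationary Equilibria of Stochastic Games with Weighted Discounted Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic games with finitely many players, states and actions, in which each player adds up several reward streams discounted at different rates. Such a game may have no equilibrium that becomes stationary in finite time. We prove that it always has a Markov perfect equilibrium in which every action probability is eventually monotone in time. The actions in use are therefore fixed from some epoch on, and the equilibrium converges to a stationary equilibrium of the game in which each player keeps only the largest discount factor. No genericity, ergodicity or zero-sum assumption is made. The result follows from a dynamic form of Brouwer's theorem: every continuous semialgebraic recursion on a compact convex set, with exponentially decaying parameters, has an eventually monotone solution.

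*Mathematics Subject Classification.* Primary: 91A15. Secondary: 90C40, 39A22, 03C64.

*Key words.* Stochastic game, several discount factors, Markov perfect equilibrium, asymptotic stationarity, nonoscillation, Hardy field.

---

A finite stochastic game in which each player has one discount factor possesses a stationary equilibrium (Fink 1964, Takahashi 1964). A player who manages several projects, or acts for several principals, may instead maximize a sum of rewards with different discount factors. Feinberg and Shwartz (1994) showed that a single controller with such a criterion loses stationarity only temporarily: some optimal strategy is stationary after finitely many steps. For games, their Remark 2.8 provides a Markov equilibrium, but gives no information about its dependence on time.

Filar and Vrieze (1992) obtained eventually stationary $\epsilon$-optimal strategies for zero-sum games. Altman, Feinberg and Shwartz (2000) obtained optimal ones for zero-sum games with perfect information. They also showed that eventual stationarity can fail if either the zero-sum assumption or perfect information is dropped. Limits of optimal strategies in zero-sum games were studied by Altman, Feinberg, Filar and Gaitsgory (2001), and the computational side of the one-controller problem by Bahmani et al. (2026). These results leave open whether a general game has an equilibrium that settles down at all.

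The difficulty is that the equilibrium recursion is neither single-valued nor contractive. Generic discounted games have only regular stationary equilibria (Doraszelski and Escobar 2010), which suggests a local perturbation argument. However, an essential role of the smaller discount factors is to break ties left by the largest ones, so degenerate games cannot be excluded. One could also freeze the time-dependent weights and follow a semialgebraic branch of stationary equilibria, in the manner of Bewley and Kohlberg (1976). Example 1.2 shows that this can lead to the wrong limit.

We prove that every finite game with weighted discounted criteria has an eventually monotone, hence convergent, Markov perfect equilibrium. The proof has two parts. First, Brouwer's theorem is used to produce a formal solution in an ordered field where all large elements increase with time. Second, we show that any finite list of relations in such a field is satisfied by actual sequences.

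The closest precedents for the second part concern differential equations in Hardy fields (van der Hoeven 2009; Aschenbrenner, van den Dries and van der Hoeven 2017, 2023). Our axioms are modeled on their H-fields, but we need difference equations and do not use their theorems. We also borrow the notion of rank from Rosenlicht (1983), the joint treatment of differences and derivations from Scanlon (2000), and the use of best approximations from Kaplansky (1942). The treatment of linear operators follows the pattern of Turrittin (1955) and Robba (1980).

Section I contains the model and two examples. In Section II we state the fixed point theorem and derive the structure of equilibria from it. Section III constructs formal solutions, Section IV treats linear equations, and Section V completes the proof.

## I. Definitions and examples.

A game is given by

(i) a finite set of players $i$ and a finite state space $\mathbf X$;

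(ii) finite action sets $\mathbf A_i(x)$, $x\in\mathbf X$;

(iii) transition probabilities $p(y\mid x,a)$, where $a$ is a profile of actions;

(iv) for each player, finitely many reward functions $r_{ik}(x,a)$, with discount factors $1>\beta_{i1}>\beta_{i2}>\dots>0$.

Under a strategy profile $\pi$, the reward of player $i$ from epoch $t$ onward is

$$V_{it}(x;\pi)=\mathbb E^\pi\Big[\sum_k\sum_{s\ge t}\beta_{ik}^s\,r_{ik}(x_s,a_s)\ \Big|\ x_t=x\Big].$$

A Markov profile consists of distributions $\pi_{it}(\cdot\mid x)$ on $\mathbf A_i(x)$. It is a *Markov perfect equilibrium* if, for all $t$ and $x$, no player can increase $V_{it}(x;\pi)$ by any deviation, history-dependent or not.

Put $q_{ik}=\beta_{ik}/\beta_{i1}$. Given numbers $w_{it}(x)$, consider the one-step games

$$Q_{it}(x,a)=\sum_k q_{ik}^t\,r_{ik}(x,a)+\beta_{i1}\sum_y p(y\mid x,a)\,w_{i,t+1}(y).\tag{1.1}$$

By discounted dynamic programming on $\mathbf X\times\mathbb N$, a Markov profile is a Markov perfect equilibrium if and only if there is a bounded $w$ such that

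$$\pi_t(\cdot\mid x)\text{ is a Nash equilibrium of }Q_t(x,\cdot),\qquad w_{it}(x)=Q_{it}(x,\pi_t)\tag{1.2}$$

for all $i,t,x$. In that case $w_{it}=\beta_{i1}^{-t}V_{it}$.

We call a real sequence *eventually monotone* if from some index on it is constant, strictly increasing or strictly decreasing.

**Example 1.1.** There are two players and four states $s_1,s_{-1},d_1,d_{-1}$. For $\epsilon=\pm1$, state $d_\epsilon$ pays nothing and leads to $s_\epsilon$. At $s_\epsilon$, players 1 and 2 choose $a,b\in\{-1,1\}$. The next state is $s_b$ with probability $1/3$ and $d_{-b}$ with probability $2/3$. Player 1 receives $ab$, discounted by $1/2$. Player 2 receives $24\epsilon a-ab$, discounted by $1/2$, and $b$, discounted by $1/4$.

Fix a Markov perfect equilibrium. If $a$ has mean $\alpha$, the advantage of $b=1$ over $b=-1$ in (1.1) is $2(c_t-\alpha)$, where $c_t$ does not depend on $\epsilon$. Player 1 does not affect the transitions and wishes to match $b$. Hence at both states the mean $\alpha_t$ of $a$ is the point of $[-1,1]$ nearest to $c_t$. It follows that $w_{2t}(s_1)-w_{2t}(s_{-1})=48\alpha_t$, and

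$$c_t=2^{-t}+4\alpha_{t+1}-4\alpha_{t+2}.$$

If $\alpha_t$ converges, its limit is $0$, and eventually $\alpha_t=c_t$. The second difference of $2^t\alpha_t$ then equals $1$, so that $\alpha_t\sim t^22^{-t-1}$. In particular, no Markov perfect equilibrium is eventually stationary.

**Example 1.2.** Add an absorbing state without rewards, and a state $o$ at which the players choose $a\in\{0,1\}$ and $b\in\{-1,1\}$. At $o$, player 1 receives $ab$. If $a=0$, player 2 receives $b$, discounted by $1/4$, and play is absorbed. If $a=1$, player 2 receives nothing and the next state is $s_{-b}$.

Consider a convergent Markov perfect equilibrium, and let $\gamma_t$ be the probability of $a=1$ at $o$. For large $t$, player 1 is indifferent at $s_{\pm1}$ and has continuation value zero. The advantage of $b=1$ at $o$ is $2[(1-\gamma_t)2^{-t}-12\gamma_t\alpha_{t+1}]$. It must vanish, since either sign would be reversed by the best reply of player 1. Therefore

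$$\gamma_t\sim\frac1{3t^2}.$$

Thus the data of (1.1) converge geometrically, but no equilibrium does. Moreover, if the weight $2^{-t}$ in (1.1) is frozen at any $z\in(0,1)$, the same calculation shows that every stationary equilibrium has $\alpha=z$ and $\gamma=1/13$. The frozen games do not identify the correct limit.

## II. The structure of equilibria.

Fix $q_1,\dots,q_K\in(0,1]$ and write $z_t=((t+1)^{-1},q_1^t,\dots,q_K^t)$. The following theorem is proved in Sections III–V.

**Theorem 2.1.** *Let $S\subset\mathbb R^n$ be nonempty, compact, convex and semialgebraic, and let $F:[0,1]^{K+1}\times S\times S\to S$ be continuous and semialgebraic. Then the equation*

$$u_t=F(z_t,u_t,u_{t+1}),\qquad t=0,1,\dots,\tag{2.1}$$

*has a solution whose coordinates are eventually monotone. Given finitely many real polynomials in $(z_t,u_t,\dots,u_{t+l})$, the solution can be chosen so that, in addition, each of them is eventually positive, eventually negative or eventually zero.*

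**Theorem 2.2.** *Every game (i)–(iv) has a Markov perfect equilibrium in which all the sequences $\pi_{it}(a_i\mid x)$ and $w_{it}(x)$ are eventually monotone.*

**Proof.** Let $W=\max_i(1-\beta_{i1})^{-1}\sum_k\max|r_{ik}|$. Let $S$ be the set of pairs $(\pi,w)$, where $\pi$ assigns a profile of mixed actions to each state and $|w_i(x)|\le W$. Form $z_t$ from all the numbers $q_{ik}$.

Given $z$ and $(\pi,w),(\pi',w')\in S$, define $Q$ by (1.1), using the coordinates of $z$ as weights and $w'$ as continuation values. Put

$$g_i(x,a_i)=\big(Q_i(x,a_i,\pi_{-i})-Q_i(x,\pi)\big)^+,$$

and let $F$ have the components

$$\frac{\pi_i(a_i\mid x)+g_i(x,a_i)}{1+\sum_{b_i}g_i(x,b_i)}\qquad\text{and}\qquad Q_i(x,\pi).$$

The first components form the map of Nash (1951), whose fixed points are the Nash equilibria of $Q(x,\cdot)$. Hence (2.1) is equivalent to (1.2), and Theorem 2.1 applies. ■

**Corollary 2.3.** *In the equilibrium of Theorem 2.2, the supports of $\pi_{it}(\cdot\mid x)$ are constant from some epoch on. The profiles $\pi_t$ converge to a stationary equilibrium of the discounted game with rewards $r_{i1}$ and discount factors $\beta_{i1}$.*

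**Proof.** An eventually monotone sequence in $[0,1]$ converges, and is eventually zero or eventually positive. The bounded sequences $w_{it}(x)$ converge too. Let $t\to\infty$ in (1.2). ■

**Remark 2.4.** The proof of Theorem 2.2 also covers transition probabilities and rewards that are continuous semialgebraic functions of $z_t$, as in models with learning curves. Continuity alone does not suffice in Theorem 2.1. On $S=[-1,1]$, the equation $u_t=u_t+z(\sin\log z-u_t)$ with $z=e^{-t}$ has only the solution $u_t=-\sin t$.

## III. Formal solutions.

For real closed fields and semialgebraic functions we refer to Bochnak, Coste and Roy (1998). In an ordered field containing $\mathbb R$, the notation $f=O(g)$ means $|f|\le C|g|$ for a real $C$. The words *bounded*, *infinite* and *infinitesimal* refer to comparison with real numbers.

An *admissible field* is a real closed field $L\supseteq\mathbb R$ of finite transcendence degree over $\mathbb R$, with a convex subring $\mathcal O\supseteq\mathbb R$ and an $\mathbb R$-linear operator $D$ of one of two types.

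- *Discrete type:* $D=\sigma-1$ for an automorphism $\sigma$, and $L$ has a distinguished element $t>\mathcal O$ with $\sigma t=t+1$.
- *Continuous type:* $D$ is a derivation, and $D=0$ if $L=\mathcal O$.

In both cases we require:

(A1) $Df=O(f)$ for every $f\in L$.

(A2) $Dh>0$ whenever $h>\mathcal O$.

(A3) $h\,Df/Dh$ lies in the maximal ideal of $\mathcal O$ whenever $f\in\mathcal O$ and $h>\mathcal O$.

In this section *definable* means definable in the real field with exponentiation. This structure is o-minimal (Wilkie 1996). Thus a definable function of one variable is eventually $C^1$ and monotone, and definable families of nonempty sets have definable selections (van den Dries 1998). Also, a continuous definable function on an open set can be approximated by a definable $C^1$ function within any positive continuous definable error (Escribano 2002).

Let $\Lambda$ be the set of germs of definable functions $\ell(t)\le t$ that tend to $+\infty$. Let $\mathcal C$ be the ring of continuous definable functions $h(t,X)$, defined for all large real $t$ and all $X\in\mathbb R^d$. For a continuous definable map $G(t,X)$ with values in $[0,1]^d$, put

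$$Th(t,X)=h(t-1,G(t,X)).$$

**Lemma 3.1.** *There is an ultrafilter $\mathcal U$ on $\mathbb R\times[-1,2]^d$, containing all sets $\{t>t_0\}$, such that for every $C^1$ function $h\in\mathcal C$ and every $\ell\in\Lambda$,*

$$Th\le\max(h,\ell)\quad\text{on a set in }\mathcal U.\tag{3.1}$$

**Proof.** It suffices to show that, for given $h_1,\dots,h_p$ and $\ell$, and for every large $t$, some $X\in[-1,2]^d$ satisfies all $p$ inequalities.

We claim that for all large $t$ and all $X\in[-2,3]^d$ there is a vector $V$, with $|V|<1$, such that

$$\partial_th_i(t,X)+\nabla_Xh_i(t,X)\cdot V>0\quad\text{for every $i$ with }h_i(t,X)\ge\ell(t).\tag{3.2}$$

Otherwise there is a definable curve $X(t)$ of points at which no such $V$ exists. It is bounded, so $X'(t)\to0$. The set of indices with $h_i(t,X(t))\ge\ell(t)$ is eventually constant. For these indices $h_i(t,X(t))\to\infty$, so its derivative is eventually positive. Then $V=X'(t)$ satisfies (3.2), a contradiction.

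Condition (3.2) is convex in $V$, and a vector that satisfies it at one point satisfies it nearby. A partition of unity therefore gives a smooth vector field $V(t,X)$ satisfying (3.2), with $|V|<1$.

Let $\Phi_t$ be its flow from time $t-1$ to time $t$. By Brouwer's theorem, the map $X\mapsto\Phi_t(G(t,X))$ has a fixed point $X\in[-1,2]^d$. Thus a trajectory joins $(t-1,G(t,X))$ to $(t,X)$. If $h_i$ exceeds $\ell(t)$ at its initial point, then (3.2) and the monotonicity of $\ell$ show that $h_i$ increases along the whole trajectory. Hence $Th_i(t,X)\le\max(h_i(t,X),\ell(t))$. ■

Choose multiplicatively independent positive reals $c_1,\dots,c_r$ that generate the same group as $q_1,\dots,q_K$. Then $z_t$ is a rational function of $t,c_1^t,\dots,c_r^t$.

**Theorem 3.2.** *Under the hypotheses of Theorem 2.1, some admissible field of discrete type contains positive elements $\zeta_l$ with $\sigma\zeta_l=c_l\zeta_l$, and the coordinates of a point $u$ of $S$ such that*

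$$u=F(z,u,\sigma u).\tag{3.3}$$

*Here $z$ is obtained from $z_t$ by replacing $c_l^t$ with $\zeta_l$.*

**Proof.** After rescaling and composing $F$ with the nearest-point projection onto $S$, we may assume $S=[0,1]^n$. Denote the projection onto this cube by $[\,\cdot\,]$. Apply Lemma 3.1 with $X=(u,u')$ and

$$G(t,u,u')=\Big(\Big[[u]+e^{t^2}\big(F(z_t,[u],[u'])-[u]\big)\Big],\ [u]\Big).$$

Inequalities between elements of $\mathcal C$ are now understood modulo $\mathcal U$. By approximation, (3.1) holds for every $h\in\mathcal C$ with the additional error $2e^{-(t-1)^2}$.

*The field.* Let

$$\mathcal C_0=\{h:|h|\le e^{Nt}\text{ for some }N\},\qquad \mathfrak n=\{h:|h|\le e^{-Nt}\text{ for all }N\}.$$

Then $M=\mathcal C_0/\mathfrak n$ is an ordered field: if $h\ge e^{-Nt}$, the inverse of its class is represented by $1/\max(h,e^{-Nt})$. It is real closed, because square roots, and the ordered real parts of the roots of a monic polynomial, are continuous semialgebraic functions.

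Applying (3.1) to $|h|$ and to $e^{Nt}|h|$ shows that $T$ preserves $\mathcal C_0$ and $\mathfrak n$. It induces an endomorphism $\tau$ of $M$, necessarily injective and order-preserving, with

$$\tau h\le\max(h,\ell),\qquad h\in M,\ \ell\in\Lambda.\tag{3.4}$$

Let $\zeta_l,u,u'$ be the classes of $c_l^t$ and of the coordinate functions. Since $\tau u$ and $\tau u'$ lie in the cube, so do $u$ and $u'$. Hence $\tau u'=u$.

The graph of $F$ is closed and semialgebraic, so it is a finite union of sets defined by weak polynomial inequalities. Evaluation of $F$ therefore commutes with passage to $M$. Suppose $F_j(z,u,u')>u_j$ in $M$. Then $u_j<1$, while the factor $e^{t^2}$ forces $\tau u_j=1$. This contradicts injectivity. The opposite inequality is excluded in the same way, so $u=F(z,u,u')$.

Let $L\subseteq M$ be the real closure of the field generated over $\mathbb R$ by $t$, the $\zeta_l$, and the coordinates of all $\tau^iu'$, $i\ge0$. These elements are represented by semialgebraic functions of the fixed finite tuple $(t,e^t,e^{t^2},c_1^t,\dots,c_r^t,X)$. Hence $L$ has finite transcendence degree. The real closed subfield $\tau L$ has the same transcendence degree, so $\tau L=L$. With $\sigma=\tau^{-1}$ we obtain (3.3).

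*The axioms.* Define $\mathcal O$ by the condition that $|f|<\ell$ for all $\ell\in\Lambda$. The map $\sigma$ is also defined on the field generated by $L$ and the classes of exponentially bounded definable functions of $t$. In that field, (3.4) gives

$$h>\mathcal O\ \Longrightarrow\ \sigma h\ge h.\tag{3.5}$$

For $f>0$, apply (3.5) to $fe^{Nt}$ and $e^{Nt}/f$ with $N$ large. This gives (A1).

If $h>\mathcal O$, choose $\ell\in\Lambda$ with $h\ge\ell^2$. Applying (3.5) to $h/\ell$ gives $Dh/h\ge D\ell/\ell$. The series $\sum_t D\ell/\ell$ diverges, so $D\ell/\ell\ge t^{-2}$ eventually, by o-minimality. This gives (A2).

For (A3) we may assume $f\ge1$. Applying (3.5) to $f\log\ell$ and $(\log\ell)/f$ yields

$$\frac{|Df|}{f}\le\frac{D\log\ell}{\log\ell}\le\frac1{\log\ell}\,\frac{Dh}{h}.$$

Since $f/\log\ell$ lies in the maximal ideal of $\mathcal O$, (A3) follows. ■

We next describe how to remove the fastest scale of growth from an admissible field $L\ne\mathcal O$. Finite transcendence degree implies that some $m>\mathcal O$ has the property that every element of $L$ is bounded by a power of $m$. Define

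$$v(f)=\sup\{p\in\mathbb Q:|f|\le m^{-p}\}.$$

This is a real-valued valuation. Its residue field $k$ is real closed and has smaller transcendence degree than $L$. A bar denotes residues.

**Lemma 3.3.** *After a suitable choice of $m$ and multiplication of $D$ by a positive element, we have $\sigma=1+\varepsilon D$ and one of the following cases:*

(a) *discrete type, $v(t)=0$ and $\varepsilon=1$;*

(b) *discrete type, $m=t$ and $\varepsilon=1/t$;*

(c) *continuous type, $Dm=m$, $\sigma=1$ and $\varepsilon=0$.*

*The element $\mu=Dm/m$ is positive and bounded, and $v(\mu)=0$. We have $Df=O(\mu f)$ for all $f$, and $Df/(\mu f)$ is infinitesimal if $v(f)=0$. With the induced operator and the image of $\mathcal O$, the field $k$ is admissible. It is of discrete type in case* (a) *and of continuous type otherwise.*

**Proof.** Let $f>0$ and let $p<v(f)<p'$ be rational. Applying (A2) to $m^{-p}/f$ and $fm^{p'}$ gives

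$$\frac{D(m^{-p'})}{m^{-p'}}<\frac{Df}{f}<\frac{D(m^{-p})}{m^{-p}}.\tag{3.6}$$

Together with (A1), this proves the two estimates for $Df$.

If $h>\mathcal O$, then (A3) with $f=m^{-p}$, $p>0$, gives $v(Dh/h)\le v(\mu)+p$. Hence

$$v(Dh/h)=v(\mu)\qquad\text{for all }h>\mathcal O.\tag{3.7}$$

In the discrete type, $h=t$ gives $v(\mu)=v(1/t)$. Either this number is zero, which is (a), or we may take $m=t$ and multiply $D$ by $t$, which is (b). In the continuous type we divide $D$ by $\mu$.

Now $v(Df)\ge v(f)$ and $v(\sigma f)=v(f)$, so $D$ acts on $k$. It is a derivation when $\bar\varepsilon=0$. Axioms (A1) and (A3) pass to residues, and (A2) does so by (3.7). If the image of $\mathcal O$ is all of $k$, then (A3) with $h=m$ shows that $D=0$ on $k$. ■

## IV. Linear equations.

Let $\mathcal G$ be the ring of germs at $+\infty$ of real functions of a discrete time $t$ or of a continuous time $s$. On germs, $D$ means $(g(t+1)-g(t))/\varepsilon(t)$ or $d/ds$, respectively. In continuous time, writing $Dg$ includes the assertion that this derivative exists and is continuous.

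We work in an ultrapower $\mathcal G^*$ of $\mathcal G$, whose elements we also call germs. A statement about finitely many of them means that it holds for almost every index. An inequality holds from some time on, and this time may depend on the index. Real constants and exponents do not depend on the index.

By *compactness* we mean the following standard principle. If every finite subfamily of a family of conditions on a germ can be satisfied, then all of them can be satisfied in a further ultrapower. We make such enlargements without changing notation.

An *embedding* of an ordered field $F\supseteq\mathbb R$ is an $\mathbb R$-algebra homomorphism $F\to\mathcal G^*$ that maps positive elements to strictly positive germs. By quantifier elimination, an embedding preserves semialgebraic relations and extends to the real closure. A *realization* is an embedding that commutes with $D$.

In this section $F$ is real closed, $\varepsilon\in F$ is nonnegative, and either $\sigma=1+\varepsilon D$ is an automorphism with $\varepsilon>0$, or $\varepsilon=0$ and $D$ is a derivation. Given an embedding $\psi$, call a germ $g$ *negligible* if $|D^ig|<\psi(f)$ for all $i\ge0$ and all positive $f\in F$. We assume that $\psi$ is an *approximate realization*, in the following sense:

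- All germs $D\psi(f)-\psi(Df)$ are negligible.
- The step $\varepsilon(t)$ equals $\psi(\varepsilon)$ if $\varepsilon>0$, and is negligible if $\varepsilon=0$.

Let $\mathcal L=\sum_{i\le d}a_iD^i$ be a nonzero operator over $F$. It acts on germs through $\psi$. For a positive germ $w$ and $B\in F$, we call $\mathcal L$ *invertible at weight $w$ with loss $B$* if the following holds for all large $t_0$. On the space of (continuous) functions $b$ on $[t_0,\infty)$ with $\|b\|=\sup|b|/w<\infty$, there is a linear map $R$ such that

$$\mathcal LRb=b,\qquad |D^iRb|\le\psi(B)\,w\,\|b\|,\quad 0\le i\le d.$$

**Lemma 4.1.** *Suppose that $\mu\in F$ is positive, $\varepsilon\mu$ is infinitesimal, and $Df=O(\mu f)$ for all $f\in F$. For every $\mathcal L$ there are $B\in F$, a finite set $\Theta\subset F$ and a real $N$ with the following property. The operator $\mathcal L$ is invertible with loss $B$ at every nonincreasing weight $w$ that satisfies, for each $\theta\in\Theta$, one of the two inequalities*

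$$\pm\big(\psi(\theta)-Dw/w\big)\ge N\psi(\mu).\tag{4.1}$$

**Proof.** Dividing $D$ by $\mu$, we may assume that $\mu=1$ and $\varepsilon$ is infinitesimal. We allow coefficients in the algebraically closed field $F(\sqrt{-1})$ and take the real part of $R$ at the end. Let $\mathcal B$ be the ring of its bounded elements. We omit $\psi$ from the notation.

Two observations will be used throughout. Multiplying $w$ by a positive element of $F$ changes $Dw/w$ by $O(1)$, which is absorbed by increasing $N$. Adding an operator of order at most $d$ with negligible coefficients preserves invertibility, by a Neumann series. We may therefore compute with formal operators.

*Step 1: first order.* Let $Z=D-\lambda$, and put

$$\theta=\frac{2\operatorname{Re}\lambda+\varepsilon|\lambda|^2}{1+|1+\varepsilon\lambda|},\qquad\text{so that}\quad|1+\varepsilon\lambda|=1+\varepsilon\theta.$$

Suppose $|b|\le Nw$. In discrete time, $Z\eta=b$ reads $\eta_{t+1}=(1+\varepsilon\lambda)\eta_t+\varepsilon b_t$. If $\theta-Dw/w\le-N$, the solution with $\eta_{t_0}=0$ satisfies $|\eta|\le w$ by induction. If $\theta-Dw/w\ge N$, backward induction gives the same bound for solutions vanishing at a terminal time. It also shows that the series expressing them converges absolutely as that time tends to infinity. In continuous time the corresponding differential inequalities apply. Thus $Z$ has a right inverse of norm $O(1/N)$.

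*Step 2: approximate factorization.* Let $s\in F$, $s\ge1$. Suppose that $\varepsilon s$ and $\varepsilon\lambda$ are bounded, and put $Y=s^{-1}(D-\lambda)$. Then

$$Yf-fY=s^{-1}(Df)\,(\varepsilon sY+1+\varepsilon\lambda).\tag{4.2}$$

Hence the operators $\sum b_iY^i$, $b_i\in\mathcal B$, form a ring $\mathcal B[Y]$. Its product differs from the commutative product $*$ of polynomials by a relative error $O(1/s)$.

Suppose that $s$ is infinite and $\mathcal L=\mathcal L_1*\mathcal L_2$, where the factors lie in $\mathcal B[Y]$, the second is monic, and their reductions modulo infinitesimals are coprime. For any integer $J$ we can alter the lower coefficients of the factors infinitesimally so that

$$\mathcal L=\mathcal L_1\mathcal L_2+\mathcal E,\qquad \mathcal E\in s^{-J}\mathcal B[Y],\quad\deg\mathcal E<d.\tag{4.3}$$

Indeed, this holds for $J=1$. The resultant of the factors is a unit of $\mathcal B$. Therefore $\mathcal E=\mathcal P*\mathcal L_2+\mathcal L_1*\mathcal Q$, with $\deg\mathcal P<\deg\mathcal L_1$, $\deg\mathcal Q<\deg\mathcal L_2$ and coefficients $O(s^{-J})$. Adding $\mathcal P$ and $\mathcal Q$ to the factors increases $J$ by one.

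*Step 3: monic operators.* We claim that a monic $\mathcal L\in\mathcal B[Y]$ of order $d$ has, under a condition of the form (4.1), a right inverse with

$$|Y^iRb|=O(s^c)\,w\,\|b\|,\qquad i\le d,\tag{4.4}$$

where $c$ depends only on $d$. We use induction on $d$.

Up to a factor of size $s^{-d}$, we have $\mathcal L=Z^d+a_1Z^{d-1}+\dots+a_d$ with $a_i=O(s^i)$. Replace $\lambda$ by $\lambda-a_1/d$. The new coefficient of $Z^{d-1}$ is

$$a_1-\frac1d\sum_{l<d}\sigma^la_1=O(\varepsilon s)=O(1).$$

Then replace $s$ by $\max(1,|a_1|,|a_2|^{1/2},\dots,|a_d|^{1/d})$, computed from the new coefficients. This element is $O(s)$, and the two changes cost a factor $O(s^d)$ in (4.4).

If the new $s$ is bounded, the equation is a first-order system for $(\eta,Z\eta,\dots,Z^{d-1}\eta)$ with a bounded matrix. Step 1 and a Neumann series solve it when $N$ is large.

If $s$ is infinite, the reduction of $\mathcal L$ has no term $Y^{d-1}$ and differs from $Y^d$. It therefore has two distinct roots, and Step 2 gives (4.3) with monic factors of lower order. Let $R_1,R_2$ be their right inverses, the second taken at $w$ times a suitable power of $s$. Right division of $Y^i$ by $\mathcal L_2$ in $\mathcal B[Y]$ shows that $R_2R_1$ satisfies (4.4), with an exponent independent of $J$. Take $J$ larger than this exponent. Then $\mathcal ER_2R_1$ has norm at most $1/2$, and a Neumann series proves the claim.

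*Step 4: general operators.* If $\varepsilon=0$, take $\lambda=0$ and $s$ so large that a scalar multiple of $\mathcal L$ is monic in $\mathcal B[Y]$.

If $\varepsilon>0$, take $s=1/\varepsilon$ and $Y=\sigma-1$. Separating the infinite roots from the bounded ones writes a scalar multiple of $\mathcal L$ as $\mathcal L_1*\mathcal L_2$, where $\mathcal L_1$ has reduction $1$ and $\mathcal L_2\in\mathcal B[Y]$ is monic. Apply Step 2. Since $Y$ is bounded in the weighted norm, $\mathcal L_1$ is inverted by a Neumann series. Step 3 applies to $\mathcal L_2$, and $\mathcal E$ is absorbed as before. ■

**Lemma 4.2.** *Suppose that $\varepsilon=1$ and that $m\in F$ is positive, with $1+c\le\sigma m/m\le C$ for reals $c,C>0$. Then every $\mathcal L$ is invertible at the weights $\psi(m)^{-\gamma}$ for all large $\gamma$, with a loss independent of $\gamma$.*

**Proof.** Write a scalar multiple of $\mathcal L$ as $\sum b_i\sigma^i$ with $\max|b_i|=1$. Let $l$ be the least index for which $b_l$ is not infinitesimal. Take $\sigma^l\eta$ as the unknown, and extend it by zero to the left of $t_0$.

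In the weighted norm, $\sigma$ has norm at most $(1+c/2)^{-\gamma}$. So the terms with $i>l$ are small for large $\gamma$. For each $\gamma$, the terms with $i<l$ are bounded operators multiplied by infinitesimals. A Neumann series now gives a right inverse. Real constants depending on $\gamma$ are absorbed by including a factor $m$ in the loss. ■

## V. From formal solutions to sequences.

Let $L\ne\mathcal O$ be admissible and normalized as in Lemma 3.3. Until Theorem 5.7 we assume that $k$ has a realization $\psi$, with $\psi(\bar t)=t$ in case (a). We shall lift it to $L$.

In case (b) we evaluate $\psi$ at $s=\log t$ to obtain sequences. By Lemma 3.3, every $(t\,d/dt)^i\psi(f)$ is $O(t^\delta)$ for all $\delta>0$. Taylor's formula with integral remainder shows that $D\psi(f)-\psi(Df)$ and all its iterates under $D$ are $O(t^{-1/2})$. Thus $\psi$ is an approximate realization in all three cases.

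We first assign a *leading term* $\hat f\in\mathcal G^*$ to each $f\in L$. Choose positive $m_1,\dots,m_p$ whose values form a $\mathbb Q$-basis of $v(L^\times)$. Choose positive germs with

$$D\hat m_i=\psi\big(\overline{Dm_i/m_i}\big)\,\hat m_i.$$

In cases (b) and (c), take $m_1=m$, with $\hat m_1=t$ and $\hat m_1=e^s$ respectively. Each $f\ne0$ is uniquely $g\prod m_i^{p_i}$, with $v(g)=0$ and rational $p_i$. Put $\hat f=\psi(\bar g)\prod\hat m_i^{p_i}$ and $\hat0=0$.

This map is multiplicative and preserves signs. We have $D\hat f/\hat f=\psi(\overline{Df/f})$ in cases (a) and (c), and the same up to $O(t^{-1/3})$ in case (b).

If $f>0$ and $v(f)>0$, then $\hat f\to0$. Indeed, by (3.6), $t\hat f$ is nonincreasing in case (a), and $D\hat f/\hat f$ is below a negative real number in the other cases. For a germ $g$, define $v(g)=\sup\{\alpha:|g|\le\hat m^{-\alpha}\}$. We obtain

$$v(\hat f)=v(f),\qquad v\big(D\hat f-\widehat{Df}\big)>v(f)\quad(f\ne0),\tag{5.1}$$

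$$v\big(\widehat{f+g}-\hat f-\hat g\big)>\alpha\quad\text{if }\alpha\in\mathbb R\text{ and }v(f),v(g)\ge\alpha.\tag{5.2}$$

In this section $g\sim g'$ means $v(g/g'-1)>0$. A homomorphism $\phi$ from a subfield of $L$ to $\mathcal G^*$ is *good* if $\phi(f)\sim\hat f$ for all $f\ne0$. A good homomorphism is an embedding.

**Lemma 5.1.** *A good embedding remains good when extended to the real closure. If $\phi$ is good on a real closed subfield $K$, if $x\in L\setminus K$, and if $\xi-\phi(b)\sim\widehat{x-b}$ for all $b\in K$, then $x\mapsto\xi$ extends $\phi$ to a good embedding of $K(x)$.*

**Proof.** For the second assertion, factor polynomials into terms $x-b$ and $(x-b)^2+c^2$, and use (5.2).

For the first, some power of any nonzero algebraic element is an element of the smaller field times an element $f$ with $v(f)=0$. It suffices to treat such $f$. Let $P$ be a monic lift of the minimal polynomial of $\bar f$ over the smaller residue field. A power of $|P(f)|$ is bounded by an element of the smaller field with positive value. Hence $v\big(\psi(\bar P)(\phi f)\big)>0$.

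So, for some $\kappa>0$, at each time $\phi(f)$ is within $\hat m^{-\kappa}$ of a real root of $\psi(\bar P)$. The nonzero derivatives of $\bar P$ vanish at none of its roots, and $\phi$ preserves the signs of the $P^{(l)}(f)$. By Thom's lemma these signs single out the root $\psi(\bar f)$. ■

Let $E\subseteq L$ be a real closed subfield that contains $\mathbb R$ and $\varepsilon$, is closed under $D$, and has a good realization. Fix $x\in L$ with $v(x)\ge0$. Put $x_j=D^jx$, and let $K_j$ be the real closure of $E(x_0,\dots,x_{j-1})$.

Let $n$ be the first index with $x_n\in K_n$. Then $K_n$ is closed under $D$, and $x_0,\dots,x_{n-1}$ are algebraically independent over $E$. Let $\partial_i$ denote the partial derivatives with respect to these elements. Every element of $K_j$ is the value at $y=(x_0,\dots,x_{j-1})$ of a semialgebraic function over $E$ that is Nash (smooth and semialgebraic) near $y$. We use the same letter for the element and the function.

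For $j\le n$ define

$$\Gamma_j=\{v(x_j-a):a\in K_j\},\qquad r_j=\sup\Gamma_j,$$

$$A_j=\{a\in K_j:v(\partial_ia)\ge0\text{ for all }i<j\}.$$

Since $v(x_{j+1}-Da)\ge v(x_j-a)$, each member of $\Gamma_j$ is at most some member of $\Gamma_{j+1}$. For $j\ge1$, call an element or germ *$j$-small* if its value exceeds every member of $\Gamma_{j-1}$. Let $J_j$ be the set of $g\in L$ such that $v(g)\ge-\gamma$ for some $\gamma\in\Gamma_{j-1}$. In the next four lemmas we assume $r_{j-1}<\infty$ when $j\ge1$.

**Lemma 5.2.** (a) *$\partial_if/f\in J_j$ for all nonzero $f\in K_j$ and all $i<j$.*

(b) *For each $b\in K_j$ there is $a\in A_j$ with $v(x_j-a)\ge v(x_j-b)$.*

**Proof.** Both statements are trivial for $j=0$. Assume them for $j-1$.

(a) The property holds on $K_{j-1}$. It is preserved by products, quotients, roots, and sums whose value is the minimum of the values of the terms. For $b\in K_{j-1}$, choose $a\in A_{j-1}$ as in (b). The decomposition $x_{j-1}-b=(x_{j-1}-a)+(a-b)$ proves the property for $x_{j-1}-b$. Factoring polynomials proves it on $K_{j-1}(x_{j-1})$.

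It remains to pass to algebraic extensions. First make the value group divisible by adjoining roots of prime order, one at a time. At each step every new element is a sum of terms with distinct values, so the property persists.

In residue characteristic zero, the algebraic closure of a field with divisible value group is its strict henselization (Engler and Prestel 2005). Its valuation ring is a union of localizations of rings $\mathcal V[\omega]$, where $\mathcal V$ is the smaller valuation ring and $\omega$ is a root of a monic $P\in\mathcal V[X]$ with $P'(\omega)$ a unit (Raynaud 1970). We have $\partial_i\mathcal V\subseteq J_j$, and differentiating $P(\omega)=0$ gives the same bound on $v(\partial_i\omega)$. So the property holds for all units of the larger ring, and therefore for all nonzero elements.

(b) On $K_{j-1}$ the chain rule gives

$$\partial_i(Df)=D(\partial_if)+\sigma(\partial_{i-1}f),\qquad\partial_{-1}=0.$$

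Hence $DA_{j-1}\subseteq A_j$. If some $Da'$ with $a'\in A_{j-1}$ approximates $x_j$ as well as $b$ does, we are done. Otherwise $v(b-Da')\ge v(x_{j-1}-a')$ for all such $a'$. By (a),

$$v\big(\partial_i(b-Da')\big)\ge v(x_{j-1}-a')-r_{j-1}.$$

The right side can be made arbitrarily close to $0$. Thus $b\in A_j$. ■

Call a germ $\xi$ a *$j$-approximation* if $x_i\mapsto D^i\xi$, $i<j$, extends the realization of $E$ to a good embedding $\phi_\xi$ of $K_j$.

**Lemma 5.3.** *Let $j\ge1$. For each nonzero $f\in K_j$ there is a positive $\rho\in K_j$, with $1/\rho\in J_j$, such that $f$ is Nash on the ball $|y'-y|\le\rho$ and satisfies there*

$$|f(y')-f(y)|\le|f(y)|\,|y'-y|/\rho.\tag{5.3}$$

*Consequently, if $\xi$ is a $j$-approximation and $D^i\eta$ is $j$-small for all $i<j$, then $\xi+\eta$ is a $j$-approximation.*

**Proof.** By Lemma 5.2(a), there is a positive $h\in K_j$ with $1/h\in J_j$ and $h|\nabla f|<|f|$ at $y$. Choose an open semialgebraic neighborhood $U$ of $y$, defined over $E$, on which $f$ and $h$ are Nash, $h>0$, and this inequality holds. Extend $h$ by zero outside $U$, and put

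$$\rho_0(y')=\min_{y''}\big(h(y'')+|y'-y''|\big).$$

The minimum exists because $h$ is lower semicontinuous, and $\rho_0(y)>0$. Either $\rho_0(y)=h(y)$, or the minimum is attained away from $y$, in which case $|\nabla\rho_0(y)|=1$. In the second case apply Lemma 5.2(a) to $\rho_0$. In both cases $1/\rho_0(y)\in J_j$.

Let $\rho=\rho_0(y)/4$. On the ball of radius $\rho$ we have $h\ge3\rho$. So the ball lies in $U$, and $|\nabla f|\le|f|/(3\rho)$ on it. The mean value theorem gives (5.3).

This statement is semialgebraic, so $\phi_\xi$ carries it to germs. It shows that a $j$-small perturbation of the arguments preserves the leading term of each $f$. ■

**Lemma 5.4.** *Let $j\ge1$, let $\xi$ be a $j$-approximation, and let $a\in A_j$. Let $g$ be a (continuous) germ such that $e=\phi_\xi(a)+g-D^j\xi$ is $j$-small. Then there is $\eta$, with $v(D^i\eta)\ge v(e)$ for $i<j$, such that*

$$D^j(\xi+\eta)=\phi_{\xi+\eta}(a)+g.$$

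**Proof.** Consider the operator $\mathcal L=D^j-\sum_{i<j}\overline{\partial_ia}\,D^i$ over $k$.

There is a positive $\mu'\in k$ such that $Df=O(\mu'f)$ on $k$ and $\mu'/\bar\mu$ is infinitesimal. Indeed, if $k$ is larger than the image of $\mathcal O$, take $\mu'=Dm'/m'$ for an element $m'$ of fastest growth, and use (3.6) in $k$ and in $L$. Otherwise $D=0$ on $k$, and we adjoin an infinitesimal constant $\mu'$, extending $\psi$ by compactness.

Apply Lemma 4.1 with $\mu'$ to the weights $w=\hat m^{-\gamma}$, with $\gamma>0$ rational. Up to a negligible error, $Dw/w$ is the image of an element of $k$. For two distinct exponents these elements differ by at least a positive real multiple of $\bar\mu$. So each $\theta\in\Theta$ excludes at most one exponent. For all other exponents, $\mathcal L$ has a right inverse $R$ whose loss has value zero.

With $\vec\eta=(\eta,\dots,D^{j-1}\eta)$, the equation to be solved is

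$$\mathcal L\eta=e+\mathcal R(\vec\eta),\qquad \mathcal R(\vec\eta)=a(\phi_\xi y+\vec\eta)-a(\phi_\xi y)-\sum_{i<j}\psi(\overline{\partial_ia})\,D^i\eta.$$

Let $\rho$ be the least of the radii given by Lemma 5.3 for $a$ and its nonzero partial derivatives. (If $a=0$, then $\mathcal R=0$.) Choose a permitted exponent with $\max(0,v(\rho))<\gamma<v(e)$. By (5.3) and the goodness of $\phi_\xi$, the map $\mathcal R$ has Lipschitz constant at most $\hat m^{-\kappa}$, for some $\kappa>0$, on the set where $|D^i\eta|\le\psi(B)w$ for $i<j$.

Hence, for large $t_0$, the map $b\mapsto e+\mathcal R(\overrightarrow{Rb})$ is a contraction of the unit ball of the weighted space. Its fixed point gives a solution $\eta=Rb$ with $v(D^i\eta)\ge\gamma$. Let $\gamma$ tend to $v(e)$ and use compactness. ■

**Lemma 5.5.** *Let $j<n$ and $b\in A_j$, with $x_j-b$ being $j$-small if $j\ge1$. Let $\xi$ be a $j$-approximation with $D^j\xi=\phi_\xi(b)$. Then for every $i\ge j$ there is $b_i\in A_j$ such that*

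$$D^i\xi=\phi_\xi(b_i),\qquad v(x_i-b_i)\ge v(x_j-b).$$

**Proof.** For $j=0$ take $b_i=D^ib$. Let $j\ge1$ and $f\in K_j$. The chain rule expresses $Df$ as a function of $(y,x_j)$. In discrete time this function is

$$\varepsilon^{-1}\big[f^\sigma(x_0+\varepsilon x_1,\dots,x_{j-1}+\varepsilon x_j)-f(y)\big],$$

where $f^\sigma$ is obtained by applying $\sigma$ to the coefficients of $f$. In continuous time it is affine in $x_j$, with slope $\partial_{j-1}f$.

Let $D_bf\in K_j$ be its value at $(y,b)$. Then $D\phi_\xi(f)=\phi_\xi(D_bf)$. Lemma 5.3, transported by $\sigma$, and the mean value theorem give

$$v(D_bf-Df)\ge v(x_j-b)+v(\partial_{j-1}f).\tag{5.4}$$

In particular $v(D_bf)\ge v(f)$, by Lemma 5.2(a). With $\sigma_b=1+\varepsilon D_b$, we have

$$\partial_i(D_bf)=D_b(\partial_if)+\sigma_b(\partial_{i-1}f)+\sigma_b(\partial_{j-1}f)\,\partial_ib.$$

Thus $D_bA_j\subseteq A_j$. Put $b_j=b$ and $b_{i+1}=D_bb_i$. The estimate follows from (5.4) by induction. ■

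**Lemma 5.6.** *If $m\in K_n$, the good realization of $E$ extends to a good realization of $K_n$.*

**Proof.** We say that *stage $j\ge1$ has been reached* if $r_{j-1}<\infty$ and there are a $j$-approximation $\xi$ and an element $a\in K_j$ such that

$$v(x_j-a)\ge r_{j-1},\qquad D^j\xi-\phi_\xi(a)-\widehat{x_j-a}\ \text{ is $j$-small}.\tag{5.5}$$

By (5.2), the second condition then holds for every $a$ satisfying the first. Stage $0$ imposes no condition. At that stage $\xi$ can be prescribed directly, and this replaces the use of Lemma 5.4 below. We show that from any stage we can either finish or reach a later stage.

*Case 1: $\Gamma_j$ has a largest member.* It is attained at some $a\in A_j$. By Lemma 5.4 we may assume that

$$D^j\xi=\phi_\xi(a)+\widehat{x_j-a}.$$

If $j=n$, then $a=x_n$, and $\phi_\xi$ commutes with $D$ by the chain rule. Otherwise, (5.2) and the maximality of $v(x_j-a)$ give $D^j\xi-\phi_\xi(b)\sim\widehat{x_j-b}$ for every $b\in K_j$. By Lemma 5.1, $\xi$ is a $(j+1)$-approximation. Applying $D$ to the displayed equation and using (5.1), we obtain (5.5) at stage $j+1$, with the element $Da$.

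*Case 2: $\Gamma_j$ has no largest member.* Put $r=r_j$. If $j\ge1$, then (5.5) gives $r>r_{j-1}$. For all sufficiently good approximants $b\in A_j$ of $x_j$, the values of $D^j\xi-\phi_\xi(b)$ are then bounded below by a single number that exceeds every member of $\Gamma_{j-1}$.

For each such $b$, use Lemma 5.4 with $g=0$, and then Lemma 5.5. This shows that every $x_i$ can be approximated by elements of $K_j$ to any precision below $r$. Now let $v(x_j-b)$ tend to $r$. The corrections have a common $j$-small bound, so compactness and Lemma 5.3 give a $j$-approximation $\xi$ with

$$v\big(D^i\xi-\phi_\xi(c)\big)\ge\min\big(r,v(x_i-c)\big),\qquad i\ge0,\ c\in K_j.\tag{5.6}$$

Let $j'\le n$ be the first index after $j$ such that $\Gamma_{j'}$ has a member at least $r$. Suppose that $j\le l<j'$ and that $\xi$ is an $l$-approximation. For $b\in K_l$, choose $c\in K_j$ with $v(x_l-c)>v(x_l-b)$. Then (5.6) gives

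$$D^l\xi-\phi_\xi(b)\sim\phi_\xi(c-b)\sim\widehat{x_l-b}.$$

By Lemma 5.1 and induction, $\xi$ is a $j'$-approximation. If $a\in K_{j'}$ and $v(x_{j'}-a)\ge r$, then (5.6) also gives $v(D^{j'}\xi-\phi_\xi(a))\ge r$. The set $\Gamma_{j'-1}$ has the unattained supremum $r$. Hence stage $j'$ has been reached if $r<\infty$.

*It remains to treat $r=\infty$.* Then $j'=n$, and $D^i\xi-\phi_\xi(x_i)$ has infinite value for every $i$. For $f\in K_n$, the chain rule expresses $D^if$ and $D^i\phi_\xi(f)$ by the same locally Nash function of the $x_l$ and of the $D^l\xi$, respectively. Therefore $D^i\phi_\xi(f)-\phi_\xi(D^if)$ has infinite value. Thus $\phi_\xi$ is an approximate realization of $K_n$.

Put $a=x_n\in K_n$ and $\mathcal L=D^n-\sum_{i<n}(\partial_ia)D^i$. This operator is invertible at the weights $w=\phi_\xi(m)^{-\gamma}$ for all large rational $\gamma$, with a fixed loss $B\in K_n$. If $\varepsilon\mu$ is not infinitesimal, this is Lemma 4.2. Otherwise $Dw/(w\,\phi_\xi(\mu))$ is infinitesimally close to $-\gamma$, so each $\theta$ in Lemma 4.1 excludes only a bounded set of exponents.

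Write the equation $D^n(\xi+\eta)=a(\phi_\xi y+\vec\eta)$ as $\mathcal L\eta=e+\mathcal R(\vec\eta)$. Here $v(e)=\infty$, and $\mathcal R$ is the first-order Taylor remainder of $a$. The radius of a ball on which $a$ is Nash, a bound for its second derivatives there, and the loss $B$ are fixed elements of $K_n$. So the contraction argument of Lemma 5.4 applies for every large $\gamma$.

By compactness there is a solution with $v(D^i\eta)=\infty$ for all $i<n$. Such a correction preserves all leading terms. Hence $\phi_{\xi+\eta}$ is a good realization of $K_n$. ■

**Theorem 5.7.** *Every admissible field has a realization. In the discrete type it can be chosen to map $t$ to the sequence $t$. If positive elements $\zeta_l$ satisfy $\sigma\zeta_l=c_l\zeta_l$, with multiplicatively independent reals $c_l$, it can also be chosen to map each $\zeta_l$ to $c_l^t$.*

**Proof.** We use induction on the transcendence degree. If $L=\mathcal O$, then $D=0$. Every finite system of real polynomial equations and inequalities that is solvable in $L$ is solvable in $\mathbb R$. By compactness, $L$ is realized by constant functions.

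Otherwise normalize $L$ by Lemma 3.3. The residue field has a realization by the induction hypothesis, so the preceding lemmas apply.

In cases (b) and (c), begin with the real closure $E$ of $\mathbb R(m)$, realized by $m\mapsto t$ or $m\mapsto e^s$. No $\zeta_l$ can occur in case (b), since $\sigma f/f-1=O(1/t)$ there.

In case (a), a nontrivial monomial in the $\zeta_l$ is multiplied under $\sigma$ by a real number other than $1$. By Lemma 3.3 its value is nonzero. We may therefore include the $\zeta_l$ among the $m_i$, with $\hat\zeta_l=c_l^t$. Begin with the real closure $E$ of $\mathbb R(t,\zeta_1,\dots,\zeta_r)$ and its natural realization.

In each case the initial realization is good, by (5.2) and Lemma 5.1. Apply Lemma 5.6 first with $x=1/m$, and then with further elements of nonnegative value. After finitely many steps all of $L$ is realized.

Finally we undo the normalization of $D$. In case (b) this is immediate, since $t$ is mapped to $t$. In case (c), $D$ was divided by a positive bounded element $\mu$. Introduce a new time $\tilde s$ by $d\tilde s=ds/\phi(\mu)$. It tends to infinity, and $d/d\tilde s$ realizes the original derivation. ■

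**Proof of Theorem 2.1.** Take the formal solution $u$ of Theorem 3.2 and a realization $\phi$ from Theorem 5.7. Equation (3.3), the signs of the coordinates of $\sigma u-u$, and the signs of the given polynomials at $(z,u,\dots,\sigma^lu)$ form a finite list of semialgebraic relations. They all hold for $\phi(u)$.

Hence some sequence $u_t$ in $S$ satisfies all these relations for $t\ge t_0$. For $t=t_0-1,\dots,0$, choose $u_t$ to be a Brouwer fixed point of $F(z_t,\cdot,u_{t+1})$. ■

**Remark 5.8.** The proof is nonconstructive. Unlike the theorem of Feinberg and Shwartz for one controller, it gives no explicit bound on the epoch after which the supports are fixed. Example 1.2 shows that a geometric rate of convergence cannot hold in general.
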